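\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Fb}{\bar F}
\newcommand{\VL}{\underline V}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\bf Near-Optimal Control of a Non-Stationary Inventory-Queue\\
with an Arbitrary Charging-Time Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a battery-swapping station with $N\ge2$ batteries and $K\le N$ chargers. Demand is a non-stationary Poisson process with total mean $\Lambda$, each lost demand costs $\pi$, and electricity has a deterministic time-varying price. Charging can be interrupted and resumed, and chargers can be time-shared. Charging times are i.i.d.\ and are not known until completion. We show that a linear program gives the optimal expected cost to within
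\[
C\,\pi\Lambda\,(\log N)^{3/2}\sqrt{\log(3+\Lambda)/N},
\]
where $C$ is an absolute constant. The bound does not depend on the charging-time distribution, on $K$, or on the prices. It is achieved by an explicit policy that, almost surely, never draws more power than the linear program has planned. Single-charger examples show that this estimate of the program's error cannot be improved by more than a factor $O(\log^2N)$. We obtain similar bounds when a battery shows one of finitely many types, and when charging times are acyclic phase-type with observed phases.
\end{abstract}

\section{Introduction}

We consider a stock of $N$ items, replenished by $K\le N$ parallel servers over a finite horizon $[0,T]$. Demands form a Poisson process with rate $\lambda(t)$. Each demand takes a ready item and leaves behind one that needs replenishing. If no item is ready, the demand is lost at a cost $\pi$. A busy server costs $e(t)$ per unit of time. The problem is to decide which items to work on, and when, at the least expected cost.

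The leading example is a station at which electric vehicles swap batteries. The servers are chargers, and $e(t)$ is the price of electricity. Cheng and Yao (2026) \cite{cy} solve this problem for exponential charging times: it is optimal to charge exactly when the number of depleted batteries reaches a time-dependent threshold.

For other distributions that number is no longer a sufficient state, because the progress of each battery matters. Cheng and Yao formulate a dynamic program for phase-type times, which has $\binom{N+J}{J}$ states when there are $J$ phases, and derive a ranking rule in terms of its value function. Their experiments show that the distribution affects the optimal cost and that the exponential model can be a poor guide. This leaves open how to run the station, with a guarantee, when charging times are general.

We answer this question for large $N$, for all distributions and all $K$ at once. The place of the threshold is taken by a deterministic surface $Y(t,a)$, which says how many batteries should have been carried to charging level $a$ by time $t$. The best surface solves a linear program, and we show how a real station can follow it.

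\subsubsection*{Related Literature}

Widrick, Nurre and Robbins (2018) \cite{widrick} and Schneider, Thonemann and Klabjan (2018) \cite{schneider} study swapping stations by discrete-time dynamic programming. Sun {\it et al.}\ (2019) \cite{sun} optimize a fluid model, and Cho {\it et al.}\ (2026) \cite{cho} treat known arrival and charging times by integer programming. Yang, Yao and Ye (2020) \cite{yyy} establish threshold control for stationary inventory-queues and their diffusion limits. For multi-server scheduling with general unknown service times there are guarantees for the Gittins policy, e.g., Hong and Scully \cite{hs}. These concern stationary mean delay.

Turning a deterministic relaxation into a policy is an established method; see Maglaras (2000) \cite{maglaras}. For restless bandits it gives a gap of order $1/\sqrt N$ per arm. The constant depends on the number of periods in Brown and Smith (2020) \cite{bs}, and on the dynamics of a finite-state arm in Hong {\it et al.}\ (2023) \cite{ftva}. Our phantom jobs are in the spirit of the virtual arms of \cite{ftva}.

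The closest result is due to Feng, Niazadeh and Saberi (2024) \cite{fns}. For reusable resources with general usage times and non-stationary demand, they obtain a $1-O(\sqrt{\log N/N})$ fraction of a linear program's value by independent rounding. When $K=N$ our station is essentially a model of that kind, since a charging schedule merely selects a usage-time distribution. The new difficulty is $K<N$. Batteries that follow independent schedules will sometimes ask for more than $K$ chargers. The excess work cannot simply be postponed, since the price may be about to jump. Nor can it be dropped, since an unfinished battery continues to occupy one of the $N$ places.

Two further ideas are borrowed. Our lower bound uses the independence between a job's size and the decisions taken before that size is revealed, as in M\"ohring, Schulz and Uetz (1999) \cite{msu}. Our main probabilistic estimate is a weighted relative of the discrepancy bounds behind up-right matching; see Shor (1986) \cite{shor} and Leighton and Shor (1989) \cite{ls}.

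\subsubsection*{Key Contributions}

\begin{itemize}
\item For the model of \S\ref{sec:model} (Poisson demand, i.i.d.\ unobserved charging times, preemption and time-sharing), we convert any feasible solution of a linear program into a policy. The policy stays below the planned power, and in expectation misses at most a fraction $C(\log N)^{3/2}\sqrt{\log(3+\Lambda)/N}$ of the planned swaps (Theorem \ref{th:main}). No moment or regularity condition on the distribution is needed. The resulting bound on the optimal cost also holds for on--off chargers (Proposition \ref{pro:onoff}).

\item Examples with $K=1$ show that the program can underestimate the optimal cost by this much, up to a factor $O(\log^2N)$ (Theorem \ref{th:lower}). In particular, its error per demand need not vanish as $N\to\infty$ if $\Lambda$ may grow exponentially with $N$.

\item For the observed-phase model of \cite{cy} with $J$ acyclic phases, we prove an error of at most $12\pi J\sqrt{\log N/N}$ per demand, whatever the horizon (Proposition \ref{pro:ph}).
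\end{itemize}

These are results for large stations. The constants have not been optimized, and the bounds are uninformative at the size $N=23$ used in \cite{cy}. We do not determine the exactly optimal policy.

The linear program is introduced in \S\ref{sec:lp}, and the policy is built and analyzed in \S\ref{sec:policy}. Sharpness is the subject of \S\ref{sec:sharp}, and \S\ref{sec:ext} treats observed types and phases. Proofs of the lemmas and propositions are in the appendices.

\section{A Lower Bound on the Optimal Cost}\label{sec:lp}

\subsection{Model and Problem Formulation}\label{sec:model}

Let $N\ge2$ and $1\le K\le N$ be integers, and let $\pi>0$. The functions $\lambda$ and $e$ are deterministic, nonnegative and integrable on $[0,T]$. Write $\Lambda(s,t)=\int_s^t\lambda(r)\,dr$ and $\Lambda=\Lambda(0,T)$. All $N$ batteries are ready at time $0$. A demand that finds a ready battery is always served.

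Each battery swapped in has a {\it requirement} $S$, the amount of charging it needs. Requirements are i.i.d.\ with a distribution $F$ on $(0,\infty)$, and are independent of the arrivals. Let $\Fb(a)=\Prob(S>a)$. The {\it age} of a battery is the amount of charging it has received. The battery becomes ready when its age reaches $S$, and only then is $S$ revealed.

Each depleted battery is charged at a rate in $[0,1]$. The sum $u(t)$ of the rates, called the {\it power}, may not exceed $K$. Fractional rates represent time-sharing of the chargers.

A policy is a measurable, non-anticipative and possibly randomized rule for choosing the rates. We take it to be defined for all values of the requirements, including $\infty$. If one requirement $S$ is replaced by $\infty$, the run is unchanged until that battery reaches age $S$. The optimal cost is
\[
V^*=\inf\ \E\Big[\int_0^Te(t)u(t)\,dt+\pi\cdot(\text{number of lost demands})\Big].
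\]

\subsection{Fluid Plans}\label{sec:plans}

Consider functions $Y:[0,T]\times[0,\infty)\to[0,\infty)$ that are nondecreasing in $t$, nonincreasing in $a$, and zero at $t=0$. Define
\[
y(t)=Y(t,0),\qquad x(t)=y(t)-\E\,Y(t,S),\qquad w(t)=\int_0^\infty Y(t,a)\Fb(a)\,da .
\]
We call $Y$ a {\it plan} if, for all $s\le t$ and $a\ge0$,
\begin{align}
y(t)-y(s)&\le\Lambda(s,t),\label{p1}\\
Y(t,a+t-s)&\le Y(s,a),\label{p2}\\
x(t)&\le N,\label{p3}\\
w(t)-w(s)&\le K(t-s).\label{p4}
\end{align}
Minimizing cost over plans is a linear program, with value
\begin{equation}\label{lp}
\VL=\inf_Y\ \mathcal C(Y),\qquad
\mathcal C(Y)=\int_0^Te(t)\dot w(t)\,dt+\pi\big(\Lambda-y(T)\big).
\end{equation}

To interpret this, give a continuum of batteries the labels $z\in(0,y(T)]$ in order of admission. Let each admitted label advance in age at a speed of at most one, and let $Y(t,a)$ be the measure of admitted labels whose age is at least $a$. Then \eqref{p2} holds. At age $a$ a fraction $\Fb(a)$ of a label is still depleted. So the depleted mass is $x=\int\Fb(\text{age})\,dz$, and the power is $\dot w=\int\Fb(\text{age})\cdot\text{speed}\;dz$.

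\begin{pro}\label{pro:relax}
For every policy there is a plan in which $y(T)$ is the expected number of swaps and $\dot w(t)=\E\,u(t)$ for almost every $t$. Hence $\VL\le V^*$.
\end{pro}

The plan records the ages that the batteries would have reached had they never finished. The proof is in Appendix \ref{app:relax}.

\section{Near-Optimal Replenishment Control}\label{sec:policy}

\subsection{The Strip Policy}

Fix a plan $Y$ and a number $\eps\in(0,1/2]$. As time passes, the region $\{z\le Y(t,a)\}$ sweeps across the $(z,a)$ plane, and the plan spends $\Fb(a)\,dz\,da$ units of charging on each cell. A real battery needs $da$ units to go from age $a$ to age $a+da$. We therefore give it a strip of width $1/\Fb(a)$, and charge it at the rate at which the plan works inside that strip. The policy has three parts.

\medskip\noindent{\it Selection.}
A demand arriving at time $t$ is selected with probability $(1-\eps)\dot y(t)/\lambda(t)$. The $j$-th selection, at time $\tau_j$, creates {\it job} $j$, with label $z_j=y(\tau_j)$. The labels form a Poisson process of rate $1-\eps$ on $[0,y(T)]$.

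\medskip\noindent{\it Assignment.}
Every battery swapped in is first put on a shelf, where it is not charged. Suppose fewer than $N$ earlier jobs are unfinished at $\tau_j$. Then either the shelf is already occupied, or a battery is ready and the arriving demand puts one on the shelf. The oldest shelved battery is assigned to job $j$, which we call {\it real}. Otherwise job $j$ is a {\it phantom}: the controller draws its requirement from $F$ and only simulates its charging.

In either case the job receives a requirement about which nothing has been observed. So the requirements $S_1,S_2,\dots$ of the jobs are i.i.d.\ with distribution $F$, independently of the selection times. Distinct real jobs use distinct swaps, so
\begin{equation}\label{swaps}
\text{number of swaps}\ \ge\ \text{number of real jobs}.
\end{equation}

\noindent{\it Charging.}
Starting from $R_0\equiv0$, and with $1/0=\infty$, define
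\begin{equation}\label{strip}
\begin{gathered}
\ell_j(a)=\max\{z_j,R_{j-1}(a)\},\qquad r_j(a)=\ell_j(a)+1/\Fb(a),\\
R_j(a)=\sup\{r_i(a'):\ i\le j,\ a'\le a,\ a'<S_i\}.
\end{gathered}
\end{equation}
These functions are nondecreasing in $a$. The strip of job $j$ lies between $\ell_j$ and $r_j$, and its far corner has label $c_j=\sup_{a<S_j}r_j(a)$. The work that the plan has done in the strip by time $t$ is
\begin{equation}\label{target}
b_j(t)=\int_0^\infty\min\big\{1,\ \Fb(a)\,[Y(t,a)-\ell_j(a)]^+\big\}\,da .
\end{equation}
The policy keeps job $j$ at age $a_j(t)=\min\{b_j(t),S_j\}$. The job is finished once $b_j(t)\ge S_j$.

\begin{lem}\label{lem:path}
For any selection times, any $S_j\in(0,\infty]$, and all $s\le t$, the following hold.
\begin{enumerate}
\item[(i)] $b_j=0$ on $[0,\tau_j]$, and $0\le b_j(t)-b_j(s)\le t-s$.
\item[(ii)] $\sum_j[a_j(t)-a_j(s)]\le w(t)-w(s)$.
\item[(iii)] If $Y(t,S_j)\ge c_j$, then job $j$ is finished at time $t$.
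\item[(iv)] $b_j(t)$ is unchanged if the requirements of any jobs $i<j$ that are unfinished at time $t$ are replaced by $\infty$.
\end{enumerate}
\end{lem}

By (i), (ii) and \eqref{p4}, the rates are feasible. By (iv), the policy is non-anticipative, even though \eqref{strip} mentions all the requirements. After each selection or completion the controller recomputes \eqref{target}, with $\infty$ in place of the unknown requirements, and follows the result until the next such event.

The monotonicity of the strips is what makes this work. A strip leans toward later labels as $a$ grows, while the boundary of the swept region leans the other way. This keeps each rate below one. The proof is in Appendix \ref{app:path}.

\subsection{Performance Guarantee}

Each strip is pushed toward later labels by those before it, and this delays its completion. The size of the push can be bounded without reference to $F$ or $Y$.

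Let $\Pi$ be a Poisson process of intensity $1-\eps$ on $\mathbb R\times(0,1)$. A {\it chain} for $(z,p)$ consists of points $(v_1,p_1),\dots,(v_n,p_n)$ of $\Pi$ with $v_1<\dots<v_n<z$, together with numbers $1\ge q_1\ge\dots\ge q_n\ge p$ such that $q_i\ge p_i$. Define
\[
\Gamma(z,p)=1+p\,\sup_{\text{chains}}\Big[\sum_{i=1}^n\frac1{q_i}-(z-v_1)\Big]^+ .
\]
This variable involves only the points to the left of $z$, and its law does not depend on $z$.

\begin{lem}\label{lem:chain}
There is an absolute constant $C_0\ge3$ with the following property. If $1/N\le\eps\le1/2$ and $D=C_0\eps^{-1}\log^3N$, then $\E[\Gamma(z,p)-D]^+\le N^{-2}$ for all $z$ and $p$.
\end{lem}

The difficulty is that the $q_i$ may be adapted to the points, and there are too many choices for a direct union bound. Appendix \ref{app:chain} overcomes this by cutting the region below the $q_i$ into dyadic rectangles.

We shall use the Mecke formula \cite[Theorem 4.1]{lp}. For a Poisson process $\Pi$ with intensity measure $\mu$ and a measurable $f\ge0$, it states that $\E\sum_{\xi\in\Pi}f(\xi,\Pi\setminus\{\xi\})=\int\E f(\xi,\Pi)\,\mu(d\xi)$.

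\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following holds in the model of \S\ref{sec:model}, with
\[
\eps_N=C(\log N)^{3/2}\sqrt{\frac{\log(3+\Lambda)}{N}} .
\]
For every plan $Y$ there is a policy under which, almost surely, $u(t)\le\dot w(t)$ for almost every $t$, and whose expected number of swaps is at least $(1-\eps_N)y(T)$. Its cost is at most $\mathcal C(Y)+\pi\eps_N\,y(T)$. Consequently,
\begin{equation}\label{gap}
\VL\ \le\ V^*\ \le\ \VL+\pi\Lambda\,\eps_N .
\end{equation}
\end{theorem}

\begin{proof}
Let $L=\log(3+\Lambda)\ge1$ and $C_1=\max\{4C_0,17\}^{1/2}$. Put $\eps=C_1(L\log^3N/N)^{1/2}$ and $C=2C_1$, so that $\eps_N=2\eps$. If $\eps\ge1/2$, the policy that never charges will do. Otherwise $2/N\le\eps<1/2$ and $L\le N$, and we use the strip policy. Lemma \ref{lem:path}(ii) gives the bound on the power. By \eqref{swaps}, it remains to count the phantoms.

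Let $Q(p)=\inf\{a:\Fb(a)\le p\}$. We may write $S_j=Q(P_j)$ with $P_j$ i.i.d.\ uniform on $(0,1)$. Then $a<S_j$ if and only if $\Fb(a)>P_j$. We regard the points $(z_j,P_j)$ as the restriction of $\Pi$ to $[0,y(T)]\times(0,1)$.

Unrolling \eqref{strip} shows that $\ell_j(a)$ is the supremum of $z_j$ and of the numbers $z_{i_1}+\sum_{k=1}^n1/\Fb(a'_k)$, taken over $i_1<\dots<i_n<j$ and $a'_1\le\dots\le a'_n\le a$ with $a'_k<S_{i_k}$. When $a<S_j$, the choice $q_k=\Fb(a'_k)$ gives a chain for $(z_j,P_j)$, and also $1/\Fb(a)\le1/P_j$. Therefore $c_j\le z_j+\Gamma(z_j,P_j)/P_j$.

Fix $t$, and let $X(t)$ be the number of jobs selected before $t$ and unfinished at $t$. By Lemma \ref{lem:path}(iii), each of them satisfies
\begin{equation}\label{unfinished}
Y(t,Q(P_j))-\Gamma(z_j,P_j)/P_j<z_j\le y(t).
\end{equation}
Let $\mathcal A$ be the set of $(z,p)\in[0,y(t)]\times(0,1)$ such that $p\le\exp(-L)$ or $z>Y(t,Q(p))-D/p$. Its area is at most
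\[
\Lambda\exp(-L)+\int_{\exp(-L)}^1\Big[y(t)-Y(t,Q(p))+\frac Dp\Big]dp\ \le\ 1+x(t)+DL .
\]
By the choice of $\eps$, we have $1+DL\le2DL\le\eps N/2$. So the number $X_1$ of points in $\mathcal A$ is Poisson with mean at most $(1-\eps/2)N$. The Chernoff bound gives
\[
\Prob(X_1\ge N)\le\exp(-\eps^2N/8)\le1/N .
\]

Let $X_2$ count the jobs outside $\mathcal A$ that satisfy \eqref{unfinished}. For such a point $(z,p)$, the number $v=p\,[Y(t,Q(p))-z]$ satisfies $D\le v<\Gamma(z,p)$. The Mecke formula and Lemma \ref{lem:chain} give
\[
\E X_2\le\int_{\exp(-L)}^1\frac{dp}p\int_D^\infty\Prob(\Gamma(0,p)>v)\,dv\le\frac L{N^2}\le\frac1N .
\]
Since $X(t)\le X_1+X_2$, we obtain $\Prob(X(t)\ge N)\le2/N\le\eps$.

A job does not affect earlier jobs. By the Mecke formula again, the expected number of real jobs is
\[
(1-\eps)\int_0^T\Prob(X(t)<N)\,dy(t)\ \ge\ (1-2\eps)\,y(T).
\]
The cost bound follows because $e\ge0$. Taking the infimum over plans and using Proposition \ref{pro:relax} gives \eqref{gap}.
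\end{proof}

\begin{cor}\label{cor:main}
In the model of \S\ref{sec:model}, the following hold.
\begin{enumerate}
\item[(i)] For every policy, with power $u$, there is another whose power is almost surely at most $\E\,u(t)$ for almost every $t$, and which makes at least $1-\eps_N$ times as many swaps in expectation.
\item[(ii)] Let $\Phi$ be a bounded, convex, nondecreasing and lower semicontinuous functional on $\{u\in L^1[0,T]:0\le u\le K\}$. Then \eqref{gap} holds when the electricity bills $\int eu$ and $\int e\dot w$ are replaced by $\Phi(u)$ and $\Phi(\dot w)$.
\item[(iii)] If $N$, $K$ and $\lambda$ are multiplied by $n$, the optimal cost is $n\VL+O(\sqrt n\log^2n)$, uniformly in $F$ and $e$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), apply Theorem \ref{th:main} to the plan of Proposition \ref{pro:relax}. In (ii), the lower bound follows from Jensen's inequality and the upper bound from the monotonicity of $\Phi$. For (iii), the plans of the scaled system are exactly the functions $nY$.
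\end{proof}

By (i), a large station can commit to a load profile in advance at little cost. Part (ii) covers demand charges on peak power, and on-site generation with a known output.

\subsection{Implementation}

Although \eqref{lp} is infinite-dimensional, a good plan can be found from a finite program. Divide $[0,T]$ into slots of length $h$, and let $\Lambda_h$ be the largest expected demand in a slot.

\begin{pro}\label{pro:finite}
Suppose $e$ has finite total variation $\mathrm{TV}(e)$. A linear program with $O((T/h)^2)$ variables and constraints yields a plan $Y$ with
\[
\mathcal C(Y)\le\VL+\Lambda_h\Big(3\pi\Lambda+\int_0^Te(t)\,dt\Big)+3Kh\,\mathrm{TV}(e).
\]
\end{pro}

The error tends to zero with $h$, uniformly in $F$. Time-sharing can also be dispensed with.

\begin{pro}\label{pro:onoff}
The inequalities \eqref{gap} remain true if $V^*$ is the infimum over policies whose rates are all $0$ or $1$.
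\end{pro}

Both propositions are proved in Appendix \ref{app:impl}.

\section{Sharpness of the Bound}\label{sec:sharp}

For a Poisson variable $Z$ with integer mean $k\ge1$, Stirling's formula gives
\begin{equation}\label{poisson}
\E[Z-k]^+=k\,\Prob(Z=k)\ge\sqrt k/3 .
\end{equation}
Taking $\Lambda=N$ and $S>T$ gives $\VL=0$ and $V^*\ge\pi\Lambda/(3\sqrt N)$, for every $K$. So the order $1/\sqrt N$ in \eqref{gap} is needed.

The factor $\sqrt{\log(3+\Lambda)}$ is needed as well. A single charger can act as many separate critically loaded queues, one on each time scale. Each of them holds a backlog that the fluid plan does not see.

\begin{theorem}\label{th:lower}
Let $G$ and $N$ be positive integers with $N\ge400G$. There is an instance with $K=1$, $e\equiv0$ and $\Lambda\le N^{G+2}$ in which
\[
\VL=0\qquad\text{and}\qquad V^*\ \ge\ \frac{\pi\Lambda}{21}\sqrt{\frac GN}\ \ge\ \frac{\pi\Lambda}{42}\sqrt{\frac{\log(3+\Lambda)}{N\log N}} .
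\]
\end{theorem}

\begin{proof}
Let $M=\lfloor N/G\rfloor\ge400$ and $\beta=N-G$. Demand comes in $M^{G+1}$ bursts, each of length $1$ and rate $\beta$. Thus $\Lambda\le N^{G+2}$ and $\log(3+\Lambda)\le4G\log N$, which gives the last inequality.

Each demand carries a battery of a random class in $\{0,\dots,G\}$, with $\Prob(\text{class}\ge g)=1/(\beta M^g)$ for $1\le g\le G$. Class $g$ has requirement $m_0+\dots+m_g$, where $m_0=1$. Burst $n$ is followed by demand-free windows, one of level $g$ for each $g\le G$ such that $M^g$ divides $n$, in increasing order of $g$. A window of level $0$ has length $\beta$. A window of level $g\ge1$ has length $m_g$. We choose $m_g$ larger than the total length of all bursts and all windows of lower level in the whole horizon.

{\it The plan.} Admit all demand. In a window of level $0$, advance the labels of the last burst by $m_0$ at speed $1/\beta$. In a window of level $g\ge1$, advance the labels of the last $M^g$ bursts by $m_g$ at speed $1$. These labels have measure $\beta M^g$, and $\Fb=1/(\beta M^g)$ on the ages they cross. So the power is $1$ in every window. The depleted mass waiting for a window of level $g\ge1$ is at most $1$, so $x(t)\le\beta+G=N$. Hence $\VL=0$.

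{\it An arbitrary policy.} Let $\delta\Lambda$ be its expected number of lost demands. Fix $g\ge1$. Group the bursts consecutively into {\it rounds} of $M^g$ bursts, and the rounds into {\it cycles} of $M$ rounds. Let $H_g(n)$ be the number of class-$g$ batteries from bursts before $n$ that are still depleted at the end of burst $n$.

Suppose burst $n$ is preceded in its cycle by $k$ complete rounds, where $0\le k<M$. From the first burst of the cycle to the end of burst $n$ there are $k$ windows of level $g$ and none of higher level. The elapsed time is thus less than $(k+1)m_g$. So at most $k$ of the class-$g$ batteries that arrived in this cycle have been completed.

Let $Z$ be the number of class-$g$ demands in those $k$ rounds, and let $Z'$ be the number of class-$g$ demands lost in the whole cycle. Then $H_g(n)\ge[Z-k]^+-Z'$. The variable $Z$ is Poisson with mean between $k-1$ and $k$, so $\E[Z-k]^+\ge\sqrt k/3-1$ by \eqref{poisson}. The class of a demand is independent of whether it is lost. Hence the average of $\E Z'$ over the cycles is at most $\delta\beta M^{g+1}/(\beta M^g)=\delta M$. The average of $\sqrt k$ over $0\le k<M$ is at least $\frac35\sqrt M$. So the average of $\E H_g(n)$ over all bursts is at least $\sqrt M/5-1-\delta M$.

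A battery swapped in during a burst cannot finish within it. Thus burst $n$ has at most $N-\sum_gH_g(n)$ swaps. Taking expectations and averaging over $n$,
\[
\delta\beta\ \ge\ \beta-N+G\big(\sqrt M/5-1-\delta M\big).
\]
It follows that $2N\delta\ge\delta(\beta+GM)\ge G(\sqrt M/5-2)\ge G\sqrt M/10$. Since $M\ge\frac{400}{401}N/G$, we get $\delta\ge\sqrt{G/N}/21$.
\end{proof}

On these instances the bounds of Theorems \ref{th:main} and \ref{th:lower} differ by a factor $O(\log^2N)$. When $N=400G$, every policy loses at least $1/420$ of the demand in expectation, however large $N$ is, while the plan loses none.

\section{Extension to Observed Types and Phases}\label{sec:ext}

A station may learn something about a battery on arrival, such as a coarse reading of its remaining charge. Suppose each battery swapped in shows one of $J$ types. Type $i$ occurs independently with probability $\alpha_i$, and has an arbitrary requirement distribution $F_i$. A plan is now a family $Y_1,\dots,Y_J$ with $Y_i(t,0)=\alpha_iy(t)$. Each $Y_i$ satisfies \eqref{p2}, and \eqref{p1}, \eqref{p3} and \eqref{p4} hold with $x$ and $w$ summed over the types.

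\begin{pro}\label{pro:types}
With $J$ observed types, Theorem \ref{th:main} holds with $\eps_N$ replaced by $\sqrt J\,\eps_N$.
\end{pro}

In the phase-type model of \cite[\S5]{cy}, information also arrives during charging. A battery starts in phase $j\in\{1,\dots,J\}$ with probability $\alpha_j$. Per unit of charging it moves to phase $k$ at rate $\nu_{jk}$, and finishes at rate $\nu_{j0}$. Its phase is always observed. Let $\nu_j$ be the total rate of leaving phase $j$.

We assume that the phases are {\it acyclic}: $\nu_{jk}=0$ for $1\le k\le j$. This includes the Erlang and hyperexponential distributions, and all finite mixtures of Erlangs. A plan consists of functions $y,x_j,u_j$ with $y(0)=x_j(0)=0$ and
\begin{equation}\label{phplan}
\begin{gathered}
\dot x_j=f_j-\nu_ju_j,\qquad f_j=\alpha_j\dot y+\sum_{i<j}\nu_{ij}u_i,\\
0\le\dot y\le\lambda,\qquad0\le u_j\le x_j,\qquad\sum_ju_j\le K,\qquad\sum_jx_j\le N .
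\end{gathered}
\end{equation}
Define $\VL$ by \eqref{lp}, with $\dot w=\sum_ju_j$.

\begin{pro}\label{pro:ph}
With $J$ observed acyclic phases, $\VL\le V^*\le\VL+12\pi\Lambda J\sqrt{\log N/N}$.
\end{pro}

Batteries in the same phase are interchangeable, so strips are not needed here. Each phase follows a preset power schedule, and later phases are given a slightly larger share of their planned power than earlier ones. Both propositions are proved in Appendix \ref{app:ext}.

\section{Conclusions}

For Poisson demand and i.i.d.\ unobserved charging times with preemption, one linear program gives the optimal cost per demand up to an error $\pi\eps_N$, whatever the distribution, the number of chargers and the prices. The strip policy follows any feasible plan without exceeding its power. In the worst case over instances, the error estimate is sharp up to powers of $\log N$.

Several questions remain. We do not know the exact power of $\log N$, or whether the dependence on $\Lambda$ disappears when $K$ is proportional to $N$. We have not treated a continuum of observed types, or observed phases that can be revisited. The performance of the policy at present-day station sizes is also untested.

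\appendix

\section{Proof of Proposition \ref{pro:relax}}\label{app:relax}

Attach a requirement $S_i$ to the $i$-th demand. Let $A_i(t)$ indicate that this demand has been served by time $t$. Let $\tilde a_i(t)$ be the age of its battery in the run in which $S_i$ is replaced by $\infty$ and all other inputs are kept. Then $(A_i,\tilde a_i)$ is independent of $S_i$. In the actual run the battery has received $\min\{\tilde a_i(t),S_i\}$ by time $t$, and it has finished if and only if $\tilde a_i(t)\ge S_i$. Put
\[
Y(t,a)=\E\sum_iA_i(t)\,\mathbf 1\{\tilde a_i(t)\ge a\}.
\]
The monotonicity properties and \eqref{p1} are immediate, and $y(T)$ is the expected number of swaps. If $s<t$ and $\tilde a_i(t)\ge a+t-s$, then the battery was present at time $s$ with $\tilde a_i(s)\ge a$, because rates are at most one. This gives \eqref{p2}. By independence,
\[
x(t)=\E\sum_iA_i(t)\mathbf 1\{\tilde a_i(t)<S_i\},\qquad
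w(t)=\E\sum_iA_i(t)\min\{\tilde a_i(t),S_i\}.
\]
The first quantity is the expected number of depleted batteries. The second equals $\E\int_0^tu$. This gives \eqref{p3}, \eqref{p4} and $\dot w=\E u$, so $\mathcal C(Y)$ is the cost of the policy. \hfill$\Box$

\section{Proof of Lemma \ref{lem:path}}\label{app:path}

(i) Let $f_j(t,a)\in[0,1]$ be the integrand in \eqref{target}. It is nondecreasing in $t$. It vanishes for $t\le\tau_j$, since then $Y(t,a)\le z_j\le\ell_j(a)$. By \eqref{p2} and the monotonicity of $\Fb$ and $\ell_j$, we have $f_j(t,a+t-s)\le f_j(s,a)$. Splitting the integral for $b_j(t)$ at $t-s$ gives $b_j(t)\le t-s+b_j(s)$.

(ii) and (iii). From \eqref{strip},
\[
R_j(a)=\max\big\{\ell_j(a),\min\{r_j(a),c_j\}\big\}.
\]
Thus $\ell_j\le R_j\le r_j$ and $R_j\le\ell_{j+1}$. Moreover, $R_j(a)=r_j(a)$ for $a<S_j$, and $R_j(a)\ge c_j$ for $a\ge S_j$. Writing $\wedge$ for the minimum, we have
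\[
b_j(t)=\int_0^\infty\Fb(a)\,[Y(t,a)\wedge r_j(a)-\ell_j(a)]^+\,da .
\]
Let $\tilde b_j(t)$ be the same integral with $R_j$ in place of $r_j$. For each $a$ the intervals $(\ell_j(a),R_j(a)]$ are disjoint. Hence
\begin{equation}\label{disjoint}
\sum_j[\tilde b_j(t)-\tilde b_j(s)]\le\int_0^\infty\Fb(a)[Y(t,a)-Y(s,a)]\,da=w(t)-w(s).
\end{equation}

Suppose $Y(t,S_j)\ge c_j$, where $Y(t,\infty)$ is read as $0$. For $a<S_j$ we then have $Y(t,a)\ge r_j(a)=R_j(a)$, so both integrands equal $1$. Thus $b_j(t)\ge S_j$ and $\tilde b_j(t)\ge S_j$, which proves (iii).

Suppose instead that $Y(t,S_j)<c_j$. For $a\ge S_j$ we then have $Y(t,a)<c_j\le R_j(a)\le r_j(a)$. So
\begin{equation}\label{caseB}
Y(t,a)\wedge R_j(a)=Y(t,a)\wedge r_j(a)\quad\text{for all }a,
\end{equation}
and $b_j(t)=\tilde b_j(t)$.

In both cases $a_j(t)=\tilde b_j(t)\wedge S_j$. The increments of $a_j$ are therefore at most those of $\tilde b_j$, and (ii) follows from \eqref{disjoint}.

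(iv) Fix $t$, and let $\rho_i=R_i\wedge Y(t,\cdot)$. Both $b_i(t)$ and the function $r_i\wedge Y(t,\cdot)$ are determined by $z_i$ and $\rho_{i-1}$. Since $Y(t,\cdot)$ is nonincreasing,
\[
\rho_i(a)=\max\Big\{\rho_{i-1}(a),\ Y(t,a)\wedge\sup_{a'\le a,\ a'<S_i}\big[r_i(a')\wedge Y(t,a')\big]\Big\}.
\]
So $\rho_i$ is determined by $z_i$, $\rho_{i-1}$ and $S_i$. If job $i$ is unfinished at $t$, then \eqref{caseB} holds for it by (iii), and $\rho_i=r_i\wedge Y(t,\cdot)$. This is also the value of $\rho_i$ when $S_i=\infty$. By induction on $i$, the replacement changes none of $\rho_1,\dots,\rho_{j-1}$. Hence it does not change $b_j(t)$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

Define the integer $k^*$ by $2^{-k^*}\le p<2^{1-k^*}$, and put
\[
d=\lceil\log_2(2/\eps)\rceil,\qquad\eta=\frac{\eps}{4(d+1)},\qquad\kappa=\eps\,2^{-d-k^*-3}.
\]
Note that $d\ge2$ and $d+1\le2^d\le4/\eps$.

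\medskip\noindent{\it Blocks.}
A {\it grid number} of octave $k\ge0$ is a number $q\le1$ of the form $2^{-k}(1+\sum_{i=1}^d\omega_i2^{-i})$, with $\omega_i\in\{0,1\}$. The partial sums of this expansion cut $(0,q]$ into at most $d+1$ intervals. They are $(0,2^{-k}]$ and one interval of length $2^{-k-i}$ for each $i$ with $\omega_i=1$. We call them the {\it blocks} used by $q$.

Apart from $(0,2^{-k}]$, octave $k$ has at most $2^{i-1}$ blocks of length $2^{-k-i}$ for each $i=1,\dots,d$. So it has at most $2^d$ blocks, of total length at most $(d+1)2^{-k}$. The grid numbers that use a given block are those with a given octave and given leading digits, so they are consecutive.

For a block $B$ of octave $k\le k^*$, let $\Pi_B$ be the process of first coordinates of the points of $\Pi$ in $\mathbb R\times B$. It is Poisson with rate $\rho_B=(1-\eps)|B|$. Define
\[
W_B=\sup_{v\le v'<z}\Big[\Pi_B[v,v']-(\rho_B+\eta2^{-k})(v'-v)-\kappa(z-v')\Big]^+ .
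\]
In sums over $B$ below, $k$ denotes the octave of $B$, and $k\le k^*$.

\medskip\noindent{\it A bound for all chains.}
Take a chain, and let $H=z-v_1$. Round each $q_i$ up to the nearest grid number. This multiplies it by at most $1+2^{-d}\le1+\eps/2$. Let $g$ equal the rounded $q_i$ on $[v_i,v_{i+1})$, where $v_{n+1}=z$. Then $g$ is nonincreasing and $g\ge p$.

The set $I_B$ of those $v$ for which $g(v)$ uses $B$ is an interval, and $1/g\le2^k$ on it. Each $p_i$ lies in a block used by $g(v_i)$. Therefore
\begin{equation}\label{blocks}
\sum_i\frac1{q_i}\le\Big(1+\frac\eps2\Big)\sum_B\int_{I_B}\frac{d\Pi_B}{g}.
\end{equation}
Every interval $I\subseteq[v_1,z)$ satisfies $\Pi_B(I)\le(\rho_B+\eta2^{-k})|I|+\kappa H+W_B$. Apply this to the intervals $I_B\cap\{1/g>c\}$, and integrate over $c\in[0,2^k]$. The result is
\[
\int_{I_B}\frac{d\Pi_B}g\le(\rho_B+\eta2^{-k})\int_{I_B}\frac{dv}{g(v)}+2^k\kappa H+2^kW_B .
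\]
Now sum over $B$. For each $v$, the blocks in use number at most $d+1$ and have total length $g(v)\ge2^{-k}$. So the first terms add up to at most $(1-\eps+(d+1)\eta)H=(1-3\eps/4)H$. The second terms add up to at most $2^{d+k^*+1}\kappa H=\eps H/4$. By \eqref{blocks}, $\sum_i1/q_i\le H+2\sum_B2^kW_B$. Hence
\begin{equation}\label{gammaW}
\Gamma(z,p)\le1+4\sum_B2^{k-k^*}W_B .
\end{equation}

\noindent{\it Tails.}
Let $\sigma_B=1+2^k|B|/\eta$ and $\gamma=1/\sigma_B\le1$. Then
\[
\rho_B(\exp(\gamma)-1)\le\rho_B(\gamma+\gamma^2)\le\gamma(\rho_B+\eta2^{-k}).
\]
So for fixed $v'$, the process $\exp\{\gamma(\Pi_B[v'-r,v')-(\rho_B+\eta2^{-k})r)\}$, $r\ge0$, is a supermartingale that starts at $1$. In the definition of $W_B$ we may restrict $v'$ to points of $\Pi_B$. The Mecke formula and the maximal inequality then give, for $\xi\ge0$,
\[
\Prob(W_B>\xi)\le\rho_B\int_0^\infty\exp\{-\gamma(\xi+\kappa s-1)\}\,ds
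\le\frac{3\rho_B\sigma_B}{\kappa}\exp(-\xi/\sigma_B).
\]
Since $|B|\le2^{-k}$, we have $\rho_B/\kappa\le32\eps^{-2}2^{k^*-k}$ and $\sigma_B\le17\eps^{-2}$. The prefactor is thus at most $A\,2^{k^*-k}$, where $A=2000N^4$. Integrating the tail,
\[
\E\big[W_B-\sigma_B(\xi+k^*-k)\big]^+\le\sigma_BA\exp(-\xi).
\]
Within one octave the $\sigma_B$ add up to at most $2^d+(d+1)/\eta\le\sigma:=5(d+1)^2/\eps$. Use \eqref{gammaW} together with $\sum_{m\ge0}2^{-m}=\sum_{m\ge0}m2^{-m}=2$ to get
\[
\E\big[\Gamma(z,p)-1-8\sigma(\xi+1)\big]^+\le8\sigma A\exp(-\xi).
\]
Choose $\xi=\log(8\sigma AN^2)$, so that the right side is $N^{-2}$. As $\eps\ge1/N$, both $d$ and $\xi$ are $O(\log N)$. Hence $1+8\sigma(\xi+1)\le C_0\eps^{-1}\log^3N$ for an absolute constant $C_0$. \hfill$\Box$

\section{Proofs of Propositions \ref{pro:finite} and \ref{pro:onoff}}\label{app:impl}

\begin{proof}[Proof of Proposition \ref{pro:finite}]
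Let $\bar n=T/h$ and $\Fb_k=\Fb(kh)$. Let $e_n$ be the infimum of $e$ on slot $n$, which is $[(n-1)h,nh]$. The variables are $Y_{n,k}$ for $0\le n,k\le\bar n$. They are nondecreasing in $n$, vanish at $n=0$, and satisfy
\begin{gather*}
Y_{n,0}-Y_{n-1,0}\le\Lambda((n-1)h,nh),\qquad Y_{n,1}\le Y_{n,0},\qquad Y_{n,k+1}\le Y_{n-1,k}\quad(k\ge1),\\
Y_{n,0}-\sum_{k\ge0}(\Fb_k-\Fb_{k+1})Y_{n,k}\le N,\qquad
u_n:=\sum_{k\ge1}\Fb_k(Y_{n,k}-Y_{n-1,k})\le K .
\end{gather*}
Let $V_h$ be the minimum of $h\sum_ne_nu_n+\pi(\Lambda-Y_{\bar n,0})$.

Given a plan, put $Y_{n,0}=y(nh)$ and $Y_{n,k}=h^{-1}\int_{(k-1)h}^{kh}Y(nh,a)\,da$ for $k\ge1$. The first line of constraints follows from \eqref{p1}, \eqref{p2} and monotonicity. We have $Y(nh,a)\le Y_{n,k}$ for $a>kh$, and $Y(nh,a)=0$ for $a\ge T$ by \eqref{p2}. So \eqref{p3} gives the constraint on $N$. Also $hu_n\le w(nh)-w((n-1)h)$. Hence these values are feasible, and $V_h\le\VL$.

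Conversely, take an optimal solution and move labels as in \S\ref{sec:plans}. Admit the labels in $(Y_{n-1,0},Y_{n,0}]$ during slot $n$, at a rate proportional to $\lambda$. Move them from age $0$ to age $h$ in slot $n+1$. For $k\ge1$, move the labels in $(Y_{n-1,k},Y_{n,k}]$ from age $kh$ to age $(k+1)h$ in slot $n+2$. By the first line of constraints, they have reached age $kh$ when that slot begins. Moves after time $T$ are omitted.

The power is at most $u_n+\Lambda_h$ in slot $n+2$, where $u_n=0$ for $n\le0$. During slot $n+3$ all labels up to $Y_{n,k}$ have age at least $(k+1)h$, so the depleted mass is at most $N+3\Lambda_h$. The same bound is trivial in the first two slots. Dividing the resulting function by $1+3\Lambda_h$ therefore gives a plan. Its penalty cost exceeds that in $V_h$ by at most $3\Lambda_h\pi\Lambda$. Its electricity cost exceeds that in $V_h$ by at most
\[
\Lambda_h\int_0^Te(t)\,dt+Kh\sum_n\Big[\sup_{\text{slot }n+2}e-e_n\Big]^+\le\Lambda_h\int_0^Te(t)\,dt+3Kh\,\mathrm{TV}(e).\qedhere
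\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:onoff}]
Only the upper bound needs proof, and only when the strip policy is used. By McNaughton's rule \cite{mcn}, $K$ on--off chargers can deliver in time $h$ any amounts that are at most $h$ each and at most $Kh$ in total, without ever putting a battery on two chargers at once.

Fix a plan and $h>0$. We replay the strip policy with a lag, in steps of length $h$. A job is now real if fewer than $N$ earlier jobs are unfinished in the replay when it is selected. A replay clock $s$ starts at $0$ at real time $h$. At the start of a step, call a job {\it open} if it has not finished in the replay. We maintain the property that every open job has age at least $b_j(s)$, so that it is unfinished at time $s$ under the strip policy.

In one step, compute functions $\hat b_j$ from \eqref{target}, with the requirements of the open jobs replaced by $\infty$. By Lemma \ref{lem:path}(iv), $\hat b_j(s)=b_j(s)$. Charge each open job until it has age at least $\hat b_j(s+h)$ or finishes. All jobs selected by time $s+h$ are present, so this can be done in time $h$ by Lemma \ref{lem:path}(i), (ii) and McNaughton's rule. If some job finishes, repeat the step with the same $s$. If none does, Lemma \ref{lem:path}(iv) and induction on $j$ give $\hat b_j(s+h)=b_j(s+h)$ for all $j$, and we increase $s$ by $h$.

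If there are $n$ jobs in all, at most $n$ steps are repeated. So real time exceeds $s$ by at most $(n+2)h$, and the age of job $j$ lies between $a_j(s)$ and $a_j(s)+h$.

Now fix the selection times and the $S_j$, and let $h\to0$. The cumulative work, including that on phantoms, converges uniformly to $\sum_ja_j$. The rates are bounded and $e$ is integrable, so the electricity cost has upper limit at most $\int e\dot w$. Almost surely no job finishes exactly at a selection time. So every job that is real under the strip policy is real in the replay once $h$ is small. By Fatou's lemma, the expected cost has upper limit at most $\mathcal C(Y)+\pi\eps_Ny(T)$.
\end{proof}

\section{Proofs for \S\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Proposition \ref{pro:types}]
In Appendix \ref{app:relax}, restrict the sum defining $Y$ to batteries of type $i$. The type of a demand is independent of whether it is served, so $Y_i(t,0)=\alpha_iy(t)$. This gives the lower bound.

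For the upper bound, select and assign jobs as before. Read a battery's type only when it leaves the shelf, and draw the types of phantoms at random. Give a type-$i$ job selected at time $\tau$ the label $\alpha_iy(\tau)$. The labels of each type are then Poisson with rate $1-\eps$. Build the strips separately for each type.

In the proof of Theorem \ref{th:main}, summing over types gives $\E X_1\le(1-\eps)N+J(1+DL)$ and $\E X_2\le JL/N^2$, and $X_1$ is still Poisson. The rest is unchanged once $L$ is replaced by $JL$ in the definition of $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:ph}]
Under any policy, the expected swaps, phase counts and phase powers satisfy \eqref{phplan}, by Dynkin's formula. This gives the lower bound.

For the upper bound, fix a plan and let $\delta=\sqrt{2\log N/N}$. We may assume $8J\delta<1$, since otherwise the bound exceeds $\pi\Lambda$. Put $\theta_j=1-7J\delta+2j\delta$ for $0\le j\le J$. Select demands with probability $\theta_0\dot y/\lambda$, and make them real or phantom jobs as before. If $X_j(t)$ jobs are in phase $j$, share the power $\min\{X_j(t),\theta_ju_j(t)\}$ equally among them. The total power is at most $\dot w$.

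The transitions can be generated by thinning Poisson processes with deterministic rates. By acyclicity, the entries into phase $j$ are a subset of a Poisson process $A_j$ of rate $\theta_{j-1}f_j$. The exits are a subset of a Poisson process $E_j$ of rate $\theta_j\nu_ju_j$. Every point of $E_j$ is an exit while $X_j\ge\theta_jx_j$, because $u_j\le x_j$.

Fix $t$. Let $m_j=\theta_j-\delta=\theta_{j-1}+\delta$, and define
\[
\xi_j=\sup_{s\le t}\Big[A_j(s,t]-m_j\int_s^tf_j\Big],\qquad
\xi_j'=\sup_{s\le t}\Big[m_j\int_s^t\nu_ju_j-E_j(s,t]\Big].
\]
We have $\theta_{j-1}(\exp(\delta)-1)\le\delta m_j\le\theta_j(1-\exp(-\delta))$. So the exponential of $\delta$ times either bracket is a supermartingale in $t-s$. Hence each of $\xi_j$ and $\xi_j'$ exceeds $\delta N$ with probability at most $\exp(-\delta^2N)=N^{-2}$.

Let $s$ be the supremum of the times in $[0,t]$ at which $X_j\le\theta_jx_j$. Then $X_j(s)\le\theta_jx_j(s)+1$, and all points of $E_j$ in $(s,t]$ are exits. By \eqref{phplan},
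\begin{align*}
X_j(t)&\le\theta_jx_j(s)+1+m_j[x_j(t)-x_j(s)]+\xi_j+\xi_j'\\
&\le\theta_Jx_j(t)+\delta N+1+\xi_j+\xi_j' .
\end{align*}
Since $\delta N\ge1$, with probability at least $1-2J/N^2\ge1-J\delta$ we have
\[
\sum_jX_j(t)\le(1-5J\delta)N+4J\delta N<N .
\]
As in Theorem \ref{th:main}, the expected number of real jobs is at least $\theta_0(1-J\delta)y(T)\ge(1-8J\delta)y(T)$. Finally, $8J\delta\le12J\sqrt{\log N/N}$.
\end{proof}

\end{document}
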